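\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Conf}{\boldsymbol\Upsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\Gab}{\mathcal G}
\newcommand{\I}{\mathsf I_N}
\newcommand{\cyl}{\mathcal F\mathcal C_b^\infty(\mathcal D)}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sine}{\mathsf{sine}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
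\theoremstyle{remark}
\newtheorem{rem}[lem]{\bf Remark}
\allowdisplaybreaks

\begin{document}

\title[Spectral Gaps of Determinantal Point Processes]{Spectral Gaps of Diffusions and Jump Dynamics on Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{determinantal point process, spectral gap, hyperuniformity}

\begin{abstract}
We prove Poincar\'e inequalities on cylinder functions for determinantal point processes in $\R^d$ with Hermitian kernels. If the kernel is a Fermi projection of a magnetic Schr\"odinger operator, the spectral gap of the unlabelled interacting Brownian motion is at least the gap of the operator above the Fermi level. For bounded periodic potentials, it vanishes when the Fermi level is interior to a band. For stationary processes, linear statistics are the only obstruction once jumps are allowed: their variance is bounded by a multiple of the Dirichlet integral if and only if some jump dynamics with finite second moment has a spectral gap. The largest Brownian spectral gap of a stationary determinantal process with intensity $\rho$ is $0$ in odd dimensions. In even dimensions it is $2\pi\rho^{2/d}$, and only the Ginibre process in $\CC^{d/2}$ attains it.
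\end{abstract}

\maketitle

\section*{}
Let $\mu$ be the law of a point process in $\R^d$. Brownian particles that are reversible for $\mu$ solve, \emph{formally},
\[
\diff X^i_t=\tfrac12\nabla_{x_i}\log\mu(\mathbb X_t)\diff t+\diff B^i_t,\qquad i\in\N .
\]
For the $\sine_2$ process this is the infinite Dyson Brownian motion with $\beta=2$ \cite{Spo87,Osa12}. Suzuki \cite{Suz24} proved that its unlabelled version has no spectral gap, using only the growth of the variance of dilated linear statistics. He concluded that examples with a gap must be sought among processes with much slower growth, and suggested a connection with hyperuniformity. He later found one: the Ginibre process has spectral gap $2$ \cite{Suz26}. The gap for finitely many Ginibre particles was determined in the same paper and, independently, by Chafa\"i \cite{Cha26}. These proofs rest on complex analysis.

The $\sine_2$ and Ginibre processes are both stationary, determinantal and hyperuniform. In this article we ask what separates them, and whether the variance condition of \cite{Suz24} has a converse. The first question is answered by the distinction between a metal and an insulator (Theorem~\ref{t:1}). The second has an affirmative answer for stationary determinantal processes with Hermitian kernels, provided that the particles may jump (Theorem~\ref{t:2}). We then find the largest Brownian gap in this class in every dimension (Theorem~\ref{t:3}).

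\subsection*{List of Notation}
\begin{itemize}
\item $\D=\mathcal C_c^\infty(\R^d;\R)$. Inner products are antilinear in the first entry, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.
\item $\Conf$ is the space of locally finite point measures $\gamma$ on $\R^d$, and $u^*(\gamma):=\int u\diff\gamma$.
\item $\cyl$ consists of the \emph{cylinder functions} $U=\Phi(u_1^*,\dots,u_m^*)$, where $u_i\in\D$ and $\Phi$ is bounded together with all its derivatives. We put $\nabla_xU:=\sum_i\partial_i\Phi(u_1^*,\dots,u_m^*)\nabla u_i(x)$.
\item A \emph{determinantal process} is the law $\mu$ with correlation functions $\det(K(x_i,x_l))_{i,l}$, where $K\ne0$ is a locally trace class Hermitian operator on $L^2(\R^d;\CC)$ with $0\le K\le1$; see \cite{Sos00}. The variance under $\mu$ is $\Var$.
\item $\mu$ is \emph{stationary} if it is translation invariant. No invariance or continuity of $K$ is assumed. We then write $\rho$ for the intensity and $\rho^2-h(x-y)$ for the two-point function, so that $h(x-y)=|K(x,y)|^2$.
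\item A \emph{Weyl--Heisenberg ensemble} is a determinantal process given by an orthogonal projection with a continuous kernel
\begin{equation}\label{e:mag}
K(x,y)=e^{\frac i2x\cdot By}\,k(x-y),
\end{equation}
where $B$ is an \emph{invertible} real antisymmetric matrix. It is stationary, and $d$ is even. Up to a linear change of variables, these are the ensembles of \cite{APRT17} with finitely many windows.
\item A \emph{jump kernel} is an even measurable function $j\ge0$ with $\int(1\wedge|x|^2)j\diff x<\infty$.
\item The Brownian form and the jump form (cf.~\cite{Esa19}) are, for $U\in\cyl$,
\begin{align*}
\E(U)&:=\frac12\int_{\Conf}\sum_{x\in\gamma}|\nabla_xU(\gamma)|^2\diff\mu(\gamma),\\
\E_j(U)&:=\frac12\int_{\Conf}\sum_{x\in\gamma}\int_{\R^d}\bigl(U(\gamma-\delta_x+\delta_y)-U(\gamma)\bigr)^2j(x-y)\diff y\diff\mu(\gamma).
\end{align*}
\item The \emph{spectral gaps} $\lambda(\mu)$ and $\lambda_j(\mu)$ are the infima of $\E(U)/\Var(U)$ and $\E_j(U)/\Var(U)$ over $U\in\cyl$ with $\Var(U)>0$.
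\end{itemize}

The lower semicontinuous envelope $\bar\E$ of $\E$ in $L^2(\mu)$ is a Dirichlet form \cite{Mos94}, and it is the closure of $\E$ when $\E$ is closable. Since $\Var$ is continuous on $L^2(\mu)$, its spectral gap equals $\lambda(\mu)$. Thus its semigroup $(\mathsf T_t)$ satisfies $\Var(\mathsf T_tF)\le e^{-2\lambda(\mu)t}\Var(F)$. If $\lambda(\mu)=0$, no closed extension of $\E$ has a spectral gap. The same comments apply to $\E_j$.

For $A\in L^2_{\rm loc}(\R^d;\R^d)$ and $V\in L^1_{\rm loc}(\R^d)$ bounded below, let $H=\frac12(-i\nabla-A)^2+V$ be the self-adjoint operator defined by its quadratic form. The \emph{Fermi gas at level $a\in\R$} is the determinantal process with kernel $K=\one_{(-\infty,a]}(H)$, which we assume to be nonzero.

\begin{thm}\label{t:1}
Let $\mu$ be the Fermi gas of $H$ at level $a$. Then $\E$ is closable, and the following hold.
\begin{enumerate}[\rm(i)]
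\item If $H$ has no spectrum in $(a,a+\kappa)$, then $\lambda(\mu)\ge\kappa$.
\item If $A$ and $V$ are bounded and periodic under a common lattice, and $a$ is interior to the range of a band function of $H$, then $\lambda(\mu)=0$.
\end{enumerate}
Hence, for bounded periodic $A,V$ and $a$ not a band edge, $\lambda(\mu)>0$ if and only if $a$ lies outside the spectrum of $H$.
\end{thm}

The $\sine_2$ process is the case $d=1$, $A=V=0$, $a=\pi^2/2$, which falls under (ii) with period $1/2$. Adding the potential $\varepsilon\cos(2\pi x)$ opens a band gap near this level. By (i), the Fermi gas filling the first band then has a spectral gap, however small $\varepsilon\ne0$ is. Part (i) needs neither periodicity nor holomorphic structure.

\begin{thm}\label{t:2}
For a stationary determinantal process $\mu$ in $\R^d$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\liminf_{\sigma\to\infty}\sigma^{2-d}\,\Var\bigl(u(\cdot/\sigma)^*\bigr)<\infty$ for some real Schwartz function $u\ne0$.
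\item There is $C$ such that $\Var(u^*)\le C\int|\nabla u|^2\diff x$ for all $u\in\D$.
\item $\mu$ is a Weyl--Heisenberg ensemble and $\int|x|^2h\diff x<\infty$.
\item $\lambda_j(\mu)>0$ for some jump kernel with $\int|x|^2j\diff x<\infty$.
\end{enumerate}
Moreover, for every Weyl--Heisenberg ensemble and every $s>d$ there is $C$ such that
\begin{equation}\label{e:main}
\Var(U)\le C\,\E_{h*\zeta_s}(U)\quad\text{for all }U\in\cyl,\qquad \zeta_s(x):=(1+|x|)^{-s}.
\end{equation}
\end{thm}

For $d=1$ and $u(x)=xe^{-x^2/2}$, the bound in (a) is the negation of the condition in the concluding remark of \cite{Suz24}. Linear statistics of a Weyl--Heisenberg ensemble satisfy $\Var(u^*)=\rho^{-1}\E_h(u^*)$. So \eqref{e:main} extends this identity, as an inequality, to all cylinder functions, at the price of a constant and a smoothing of $h$.

For stable jumps, this identifies the role of hyperuniformity. Recall that $\mu$ is \emph{hyperuniform} if the number of points in a ball of radius $R$ has variance $o(R^d)$.

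\begin{cor*}
Let $1<\alpha<2$ and $j(x)=|x|^{-d-\alpha}$. A stationary determinantal process with $h(x)=O(|x|^{-d-\alpha})$ has $\lambda_j(\mu)>0$ if and only if it is hyperuniform.
\end{cor*}

The \emph{Ginibre process in $\CC^n$} with intensity $\rho$, called the Heisenberg process in \cite{MKS21}, has kernel
$\rho\exp\bigl(\pi\rho^{1/n}(z\cdot\bar w-\frac12|z|^2-\frac12|w|^2)\bigr)$.

\begin{thm}\label{t:3}
Let $\mu$ be a stationary determinantal process in $\R^d$ with intensity $\rho$.
\begin{enumerate}[\rm(i)]
\item Suppose that $d$ is odd, or that $d\ge3$ and $\mu$ is rotation invariant. Then $\lambda(\mu)=0$. Moreover, for each $u\in\D$ with $\int u\diff x\ne0$ there is $c>0$ such that $\Var(\mathsf T_tu^*)\ge c\,t^{-d-1}$ for $t\ge1$.
\item If $d=2n$, then $\lambda(\mu)\le2\pi\rho^{2/d}$. Equality holds if and only if $\mu$ is the image of the Ginibre process under a real-linear isometry $\CC^n\to\R^d$.
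\item If $\mu$ is the Fermi gas filling the lowest $r\ge1$ Landau levels in $\CC^n$, with field strength $b$ in each complex coordinate, then $\lambda(\mu)=b$.
\end{enumerate}
\end{thm}

For $n=1$, the processes in (iii) are the polyanalytic Ginibre processes of \cite{HH13}, and the case $n=r=1$ is the infinite-particle theorem of \cite{Suz26}.

Several ideas below come from elsewhere. Lemma~\ref{l:red}(i) is the argument of \cite[Lemma~3.1]{Suz26}, written for a general projection. Part (ii) of that lemma is what allows the occupied states to have different energies. Multiplying a ground state by an observable to compare energy with variance goes back to Feynman \cite{Fey54}. At the level of linear statistics, the estimate in Theorem~\ref{t:1}(i) is familiar in physics, see e.g.\ \cite{SWM00}. The planar upper bound in Theorem~\ref{t:3}(ii) parallels the bound of Onishi and Fu \cite{OF24} on the energy gap of a Chern insulator.

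\section{Proof of Theorem~\ref{t:1}}

Three facts will be used throughout. In them, $\mu$ is a determinantal process whose intensity is bounded by a constant $\rho$.

\begin{itemize}
\item {\bf (variance)} For real $u\in L^1\cap L^2$,
\begin{equation}\label{e:var}
\Var(u^*)=\int u(x)^2(K-K^2)(x,x)\diff x+\frac12\iint(u(x)-u(y))^2|K(x,y)|^2\diff x\diff y .
\end{equation}

\item {\bf (linear test functions)} For $u\in\D$,
\begin{equation}\label{e:test}
\begin{aligned}
\lambda(\mu)\Var(u^*)&\le\frac\rho2\int|\nabla u|^2\diff x,\\
\lambda_j(\mu)\Var(u^*)&\le\frac\rho2\iint(u(x)-u(y))^2j(x-y)\diff x\diff y .
\end{aligned}
\end{equation}
To see this, test with $\Phi_m(u^*)$, where the $\Phi_m\in\mathcal C_b^\infty(\R)$ are $1$-Lipschitz and converge to the identity.

\item {\bf (finite-particle approximation)} Let $K$ be a projection and $(\varphi_i)$ an orthonormal basis of $\ran K$. Let $P=P_N$ be the projection onto the span of $\varphi_1,\dots,\varphi_N$. (If $K$ has finite rank, take $P=K$ and omit all limits.) The process $\mu_N$ with kernel $P$ has $N$ points with joint density $|\Psi|^2$, where $\Psi=(N!)^{-1/2}\det(\varphi_i(x_l))_{i,l\le N}$. For compact $\Lambda$,
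\begin{equation}\label{e:eps}
\varepsilon_N:=\|\one_\Lambda(K-P)\|_\HS\longrightarrow0 .
\end{equation}
Thus $\one_\Lambda P\one_\Lambda\to\one_\Lambda K\one_\Lambda$ in trace norm. The Laplace functionals, which are Fredholm determinants, therefore converge, and $\mu_N\to\mu$ weakly. The second moments of $\gamma(\Lambda)$ are bounded in $N$. Hence, for $U\in\cyl$, the values of $\Var(U)$ and $\E(U)$ under $\mu_N$ converge to those under $\mu$.

The same holds for $\E_j(U)$ if $j\in L^1$. Indeed, suppose that $U$ depends only on $\gamma|_\Lambda$, and insert a cutoff $\chi(x)$, with $\chi\in\mathcal C_c(\R^d;[0,1])$, in the sum over $x\in\gamma$. The integrand becomes continuous and bounded by $C\chi^*$. The error is at most $C\int(1-\chi)(\one_\Lambda+j*\one_\Lambda)\diff x$, uniformly in $N$.
\end{itemize}

We first reduce the problem to one particle. Let $K$ be a projection with bounded intensity. Fix $U\in\cyl$ and a compact set $\Lambda$ containing the supports of its test functions. We identify $\eta\in(\R^d)^{N-1}$ with a configuration and set
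\[
\varphi_\eta:=\Psi(\cdot,\eta)\in\ran P,\qquad f_\eta(x):=U(\eta+\delta_x)-U(\eta),\qquad \I[Q]:=N\int Q(\eta)\diff\eta .
\]
Then $f_\eta\in\D$ is supported in $\Lambda$, and $|f_\eta|\le M:=2\|U\|_\infty$. Expanding the determinant gives, for bounded operators $X$,
\begin{equation}\label{e:one}
\I\bigl[\|X\varphi_\eta\|^2\bigr]=\|XP\|_\HS^2 .
\end{equation}
For a bounded self-adjoint operator $G$, define
\[
D_N(G):=\I\bigl[\langle f_\eta\varphi_\eta,Gf_\eta\varphi_\eta\rangle-\re\langle f_\eta^2\varphi_\eta,G\varphi_\eta\rangle\bigr].
\]

\begin{lem}\label{l:red}
In this setting:
\begin{enumerate}[\rm(i)]
\item $\Var(U)\le\liminf_{N}\I\bigl[\|(1-K)f_\eta\varphi_\eta\|^2\bigr]$;
\item if $G=KGK\ge0$, then $\limsup_ND_N(G)\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\widehat G=\sum_{i=1}^NG_i$, where $G_i$ is $G$ acting on the $i$th variable. We regard $\widehat G$ as an operator on antisymmetric functions; $U\Psi$ is such a function. The integrand of $D_N(G)$ does not change when a real constant is added to $f_\eta$. Adding $U(\eta)$ gives
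\begin{equation}\label{e:D}
D_N(G)=\langle U\Psi,\widehat GU\Psi\rangle-\re\langle U^2\Psi,\widehat G\Psi\rangle .
\end{equation}

(i) Extend $\varphi_1,\dots,\varphi_N$ to an orthonormal basis of $L^2(\R^d)$. The operator $\widehat{1-P}$ is diagonal in the associated basis of determinants, and counts the factors outside $\ran P$. So it annihilates $\Psi$ and is at least $1$ on $\Psi^\perp$. Therefore
\begin{align*}
\Var_{\mu_N}(U)&=\|U\Psi\|^2-|\langle\Psi,U\Psi\rangle|^2\le D_N(1-P)\\
&=\I\bigl[\|(1-K)f_\eta\varphi_\eta\|^2\bigr]+\I\bigl[\|(K-P)f_\eta\varphi_\eta\|^2\bigr].
\end{align*}
By \eqref{e:eps} and \eqref{e:one}, the last term is at most $\varepsilon_N^2M^2\|\one_\Lambda K\|^2_\HS\to0$.

(ii) Put $G'=PGP\ge0$. Each eigenvalue of $\widehat{G'}$ is a sum of eigenvalues of $G'$ belonging to $N$ orthonormal eigenvectors. Hence $\widehat{G'}\le\tr G'$, while $\widehat{G'}\Psi=(\tr G')\Psi$. By \eqref{e:D}, $D_N(G')\le0$.

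Next, $G-G'=(K-P)G+PG(K-P)$. Thus
\[
\|\one_\Lambda(G-G')\one_\Lambda\|\le2\|G\|\varepsilon_N,\qquad\|\one_\Lambda(G-G')P\|_\HS\le\|G\|\varepsilon_N .
\]
The Cauchy--Schwarz inequality and \eqref{e:one} now give
\[
|D_N(G)-D_N(G')|\le M^2\|G\|\varepsilon_N\bigl(2\|\one_\Lambda K\|_\HS^2+\|\one_\Lambda K\|_\HS\bigr)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
The diamagnetic inequality $|e^{-H}\varphi|\le e^{-\inf V}e^{\Delta/2}|\varphi|$ \cite{Sim79} shows that $K=e^{-H}(e^HK)$ is bounded from $L^2$ to $L^\infty$. So $K$ is locally trace class, with intensity bounded by some $\rho$. Let $q$ be the quadratic form of $H$. For $f\in\D$ and $\varphi\in\ran K$, the product rule gives
\begin{equation}\label{e:ims}
\frac12\int|\nabla f|^2|\varphi|^2\diff x=q(f\varphi)-\re\langle f^2\varphi,H\varphi\rangle .
\end{equation}

\emph{Part} (i). Subtracting a constant from $V$, we assume $a=0$. Then $G:=-HK$ is bounded and $G=KGK\ge0$. By the spectral theorem,
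\[
q(\psi)\ge\kappa\|(1-K)\psi\|^2-\langle\psi,G\psi\rangle
\]
on the form domain, and $H\varphi=-G\varphi$ on $\ran K$. We apply \eqref{e:ims} to $f_\eta,\varphi_\eta$ and integrate in $\eta$. The left-hand side becomes the Brownian energy $\E_{\mu_N}(U)$ under $\mu_N$, so
\[
\E_{\mu_N}(U)\ge\kappa\,\I\bigl[\|(1-K)f_\eta\varphi_\eta\|^2\bigr]-D_N(G).
\]
Letting $N\to\infty$, Lemma~\ref{l:red} yields $\E(U)\ge\kappa\Var(U)$.

\emph{Part} (ii). Let $Q$ be a period cell and $K^p:=e^{ip\cdot x}Ke^{-ip\cdot x}$ for $p\in\R^d$. Apply \eqref{e:var} and \eqref{e:test} to the real and imaginary parts of $e^{ip\cdot x}\chi(x/\sigma)$, where $0\ne\chi\in\D$, and add the results. Divide by $\sigma^d$ and let $\sigma\to\infty$. Since $x\mapsto|K(x+w,x)|^2$ is periodic, Fatou's lemma in $w$ gives
\begin{equation}\label{e:per}
\lambda(\mu)\,\|\one_Q(K^p-K)\|_\HS^2\le\rho\,|Q|\,|p|^2 .
\end{equation}
In the Floquet decomposition \cite{Kuc16}, the fibre of $K$ at quasi-momentum $\theta$ is a projection of rank $m(\theta)=\#\{i:E_i(\theta)\le a\}$, where $E_1\le E_2\le\cdots$ are the continuous band functions. The fibre of $K^p$ is a projection of rank $m(\theta-p)$. Finite-rank orthogonal projections satisfy $\|P'-P''\|_\HS^2\ge|\tr P'-\tr P''|$. Hence, with $\diff\theta$ the normalised measure on the dual torus,
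\[
\|\one_Q(K^p-K)\|_\HS^2\ge\omega(p):=\int|m(\theta-p)-m(\theta)|\diff\theta .
\]
If $a$ is interior to the range of $E_i$, then $m\ge i$ on one nonempty open set and $m<i$ on another. So $\omega(p_0)>0$ for some $p_0$. As $\omega$ is subadditive, $\omega(p_0/l)\ge\omega(p_0)/l$ for $l\in\N$. Taking $p=p_0/l$ in \eqref{e:per} gives $\lambda(\mu)=O(1/l)$, so $\lambda(\mu)=0$.

\emph{Closability.} For $v\in\mathcal C_c^\infty(\R^d;\R^d)$, put
\[
\nabla_vU:=\sum_{x\in\gamma}v(x)\cdot\nabla_xU,\qquad X:=v\cdot(\nabla-iA)+\tfrac12\operatorname{div}v .
\]
Choose $f\in\D$ equal to $1$ near the support of $v$. The operators $fK$, $|\nabla f|K$ and $fHK$ are Hilbert--Schmidt. Hence $\sum_i|q(f\varphi_i)|<\infty$ by \eqref{e:ims}, and so $C_v^2:=\sum_i\|X\varphi_i\|^2<\infty$.

Since $\operatorname{div}(v|\varphi|^2)=2\re(\bar\varphi X\varphi)$, we have $\re\langle\varphi_i,X\varphi_i\rangle=0$ and
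\[
\int\nabla_vU\diff\mu_N=-2\re\langle U\Psi,\widehat X\Psi\rangle .
\]
Here $\widehat X\Psi=\sum_{i\le N}\langle\varphi_i,X\varphi_i\rangle\Psi+\Psi'$, with $\|\Psi'\|^2=\sum_{i\le N}\|(1-P)X\varphi_i\|^2\le C_v^2$. The first term does not contribute to the real part. In the limit,
\[
\Bigl|\int\nabla_vU\diff\mu\Bigr|\le2C_v\|U\|_{L^2(\mu)},\qquad U\in\cyl .
\]
Suppose that $U_m\to0$ in $L^2(\mu)$ and $\nabla U_m\to Z$ in $L^2(\gamma(\diff x)\mu(\diff\gamma))$. For $F\in\cyl$,
\[
\int F\nabla_vU_m\diff\mu=\int\nabla_v(FU_m)\diff\mu-\int U_m\nabla_vF\diff\mu\longrightarrow0 .
\]
The fields $F(\gamma)v(x)$ span a dense subspace, so $Z=0$.
\end{proof}

\section{Proof of Theorem~\ref{t:2}}

From now on $\mu$ is stationary. Put $\delta:=\rho-\int h\diff x$. This is the trace of $K-K^2$ per unit volume, so $\delta\ge0$, with equality exactly when $K$ is a projection. With $\hat u(p)=\int e^{-ip\cdot x}u\diff x$, formula \eqref{e:var} reads
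\begin{equation}\label{e:S}
\Var(u^*)=\frac1{(2\pi)^d}\int|\hat u|^2S\diff p,\qquad S(p):=\delta+\int(1-\cos p\cdot x)h(x)\diff x .
\end{equation}
The next proposition is proved at the end of this section.

\begin{prop}\label{p:str}
Every stationary determinantal process $\mu$ has a continuous kernel of the form \eqref{e:mag}, with $B$ real antisymmetric but possibly singular. If $d\ge3$ and $\mu$ is rotation invariant, then $B=0$. If $B$ is singular or $K$ is not a projection, there are a unit vector $e$ and $c>0$ such that
\begin{equation}\label{e:metal}
S(p)\ge c\min(|p\cdot e|,1),\qquad p\in\R^d .
\end{equation}
\end{prop}

We also need some standard phase-space analysis \cite[Ch.~1]{Fol89}. Let $B$ be invertible, with eigenvalues $\pm ib_1,\dots,\pm ib_n$, where $0<b_1\le\dots\le b_n$ and $d=2n$. Put $\nu:=(2\pi)^{-n}b_1\cdots b_n$.

\begin{itemize}
\item {\bf (Weyl operators)} The Schr\"odinger representation provides unitary operators $W(x)$, $x\in\R^d$, on $L^2(\R^n)$ with
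\begin{equation}\label{e:weyl}
W(x)W(y)=e^{-\frac i2x\cdot By}\,W(x+y).
\end{equation}
Put $\V_g\psi(x):=\nu^{1/2}\langle W(x)g,\psi\rangle$. This is a Schwartz function if $g$ and $\psi$ are.

\item {\bf (Moyal's identity)} The functions $\V_g\psi$ span a dense subspace of $L^2(\R^d)$, and
\begin{equation}\label{e:moyal}
\langle\V_g\psi,\V_{g'}\psi'\rangle=\langle\psi,\psi'\rangle\langle g',g\rangle .
\end{equation}
Consequently $\Pi\mapsto k_\Pi:=\nu\tr(\Pi W(-\,\cdot))$ maps the Hilbert--Schmidt operators onto $L^2(\R^d)$, and $\|k_\Pi\|^2=\nu\|\Pi\|_\HS^2$.
\end{itemize}

The operator \eqref{e:mag} with $k=k_\Pi$ has kernel $\nu\tr(\Pi W(x)^*W(y))$ when $\Pi$ has finite rank. By \eqref{e:moyal} it sends $\V_g\psi$ to $\V_{\Pi^*g}\psi$, and this extends to all Hilbert--Schmidt $\Pi$ by density. For a Weyl--Heisenberg ensemble, $k=k_\Pi$ where $\Pi$ is therefore an orthogonal projection. Being Hilbert--Schmidt, it has finite rank $L$. If $g_1,\dots,g_L$ is an orthonormal basis of $\ran\Pi$, then
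\begin{equation}\label{e:wh}
\rho=L\nu,\qquad k=\nu^{1/2}\sum_{l=1}^L\V_{g_l}g_l,\qquad \ran K=\Bigl\{\sum_{l=1}^L\V_{g_l}\psi_l:\psi_l\in L^2(\R^n)\Bigr\}.
\end{equation}
The Schwartz space is dense and $L<\infty$, so we can fix Schwartz functions $\tilde g_l$ with $\Pi\tilde g_l=g_l$.

The following estimate is the main step. It assumes no decay of $k$ beyond $k\in L^2$, and its weight is built from $|k|^2$ rather than $|k|$.

\begin{lem}\label{l:hank}
Let $K$ be the projection of a Weyl--Heisenberg ensemble, $s>d$ and $j=h*\zeta_s$. There is $C$ such that, for all $f\in\D$ and $\varphi\in\ran K$,
\[
\|(1-K)f\varphi\|^2\le C\iint(f(x)-f(z))^2|\varphi(x)|^2j(x-z)\diff x\diff z .
\]
\end{lem}

\begin{proof}
Write $\zeta=\zeta_s$. Fix a Schwartz function $g_0\in L^2(\R^n)$ of norm one, and define
\[
e_{y,w}:=\V_{W(w)g_0}\bigl(W(y)g_0\bigr),\qquad \Gab\varphi(y,w):=\nu\langle e_{y,w},\varphi\rangle,\qquad y,w\in\R^d .
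\]
We shall see that, in these coordinates, multiplication by $f(y)$ preserves $\ran K$, while multiplication by $f(y-w)$ is close to the original multiplication by $f$.

By \eqref{e:moyal},
\begin{equation}\label{e:tensor}
\Gab(\V_g\psi)(y,w)=\V_{g_0}\psi(y)\,\overline{\V_{g_0}g(w)} .
\end{equation}
Thus $\Gab:L^2(\R^d)\to L^2(\R^{2d})$ is an isometry, and $\Gab^*(F\otimes\overline{\V_{g_0}g})=\V_g(\V_{g_0}^*F)$ for $F\in L^2(\R^d)$. In view of \eqref{e:wh},
\begin{equation}\label{e:in}
\Gab^*\bigl(f(y)\,\Gab\varphi\bigr)\in\ran K\qquad\text{for }\varphi\in\ran K .
\end{equation}

Let $\chi(x):=\nu^{1/2}\langle g_0,W(x)g_0\rangle$, so that $|\chi|^2$ is an even Schwartz probability density. By \eqref{e:weyl}, up to a phase independent of $x$,
\[
e_{y,w}(x)=e^{i\xi\cdot x}\chi(z-x),\qquad z=y-w,\quad\xi=\tfrac12B(y+w).
\]
Also $\nu^2\diff y\diff w=(2\pi)^{-d}\diff z\diff\xi$. Plancherel's theorem in $\xi$ gives
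\begin{equation}\label{e:smooth}
\Gab^*\bigl(f(y-w)\,\Gab\varphi\bigr)=(f*|\chi|^2)\,\varphi .
\end{equation}
Since $\|\Gab^*\|=1$, \eqref{e:in} and \eqref{e:smooth} imply
\begin{equation}\label{e:split}
\begin{aligned}
\|(1-K)f\varphi\|^2\le{}&2\bigl\|(f-f*|\chi|^2)\varphi\bigr\|^2\\
&+2\iint(f(y-w)-f(y))^2|\Gab\varphi(y,w)|^2\diff y\diff w .
\end{aligned}
\end{equation}

We next bound $\Gab\varphi$ pointwise. Write $\varphi=\sum_l\V_{g_l}\psi_l$. Since $\langle g_m,\tilde g_l\rangle=\one_{\{m=l\}}$, Moyal's identity gives
\[
\V_{g_0}\psi_l(y)=\nu^{1/2}\bigl\langle\V_{\tilde g_l}(W(y)g_0),\varphi\bigr\rangle .
\]
Both $\tilde g_l$ and $g_0$ are Schwartz functions, so $|\V_{\tilde g_l}(W(y)g_0)(x)|\le C\zeta(x-y)$. By the Cauchy--Schwarz inequality, $|\V_{g_0}\psi_l|^2\le C\,|\varphi|^2*\zeta$. This applies in particular to $\varphi=k$, for which $\psi_l=\nu^{1/2}g_l$, and gives $|\V_{g_0}g_l|^2\le Cj$. Hence, by \eqref{e:tensor},
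\[
|\Gab\varphi(y,w)|^2\le C\,j(w)\int|\varphi(x)|^2\zeta(x-y)\diff x .
\]

Insert this in the second term of \eqref{e:split}, and use
\[
(f(y-w)-f(y))^2\le2(f(x)-f(y-w))^2+2(f(x)-f(y))^2 .
\]
In the first term use Jensen's inequality. We obtain the asserted bound with $|\chi|^2+\zeta*j+\zeta$ in place of $j$. Finally, $|\chi|^2\le C\zeta$; $\zeta*\zeta\le C\zeta$ because $s>d$; and $j\ge\zeta\int h\zeta\diff x$ because $\zeta(x-y)\ge\zeta(x)\zeta(y)$. So this weight is at most $Cj$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Apply Lemma~\ref{l:hank} to $f_\eta,\varphi_\eta$ and integrate in $\eta$. The right-hand side becomes $2C$ times the energy $\E_j(U)$ under $\mu_N$, where $j=h*\zeta_s\in L^1$. Letting $N\to\infty$ and using Lemma~\ref{l:red}(i), we obtain \eqref{e:main}.

(c)$\Rightarrow$(d). Take $s>d+2$ in \eqref{e:main}.

(d)$\Rightarrow$(b). Use \eqref{e:test} and $\|u(\cdot+w)-u\|\le|w|\,\|\nabla u\|$.

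(b)$\Rightarrow$(a). Apply (b) to $u(\cdot/\sigma)$ with $0\ne u\in\D$.

(a)$\Rightarrow$(c). By \eqref{e:var},
\[
\sigma^{2-d}\,\Var\bigl(u(\cdot/\sigma)^*\bigr)=\sigma^2\delta\|u\|^2+\frac12\int\sigma^2\|u(\cdot+w/\sigma)-u\|^2h(w)\diff w .
\]
So $\delta=0$, and $\int\|w\cdot\nabla u\|^2h(w)\diff w<\infty$ by Fatou's lemma. The quadratic form $w\mapsto\|w\cdot\nabla u\|^2$ is positive definite, so $\int|w|^2h\diff w<\infty$. Then $S(p)\le C|p|^2$, which excludes \eqref{e:metal}. By Proposition~\ref{p:str}, $\mu$ is a Weyl--Heisenberg ensemble.
\end{proof}

\begin{proof}[Proof of the Corollary]
By \eqref{e:var} and $h\in L^1$, hyperuniformity is equivalent to $\delta=0$. If $\delta>0$, then \eqref{e:test} with $u(\cdot/\sigma)$ gives $\lambda_j(\mu)=O(\sigma^{-\alpha})$, so $\lambda_j(\mu)=0$. If $\delta=0$, then $S(p)\le C|p|^\alpha$, which excludes \eqref{e:metal} since $\alpha>1$. So $\mu$ is a Weyl--Heisenberg ensemble. Now apply \eqref{e:main} with $s=d+\alpha$, noting that $h*\zeta_s\le C\zeta_s\le Cj$.
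\end{proof}

It remains to prove Proposition~\ref{p:str}. Covariance of the kernel under translations is often taken as a hypothesis, as in \cite{Bjo26}. We derive it from stationarity by means of products along cycles, the usual tool for kernels with equal principal minors \cite{Loe86,Ste19}.

\begin{proof}[Proof of Proposition~\ref{p:str}]
\emph{Step 1: continuity.} As $\one_\Lambda K^{1/2}$ is Hilbert--Schmidt for bounded $\Lambda$, we can write $K(x,y)=\langle v_x,v_y\rangle$ with $x\mapsto v_x\in L^2$ measurable and $\|v_x\|^2=\rho$ a.e. Let $M_x:=v_x\langle v_x,\cdot\rangle$. Then $\langle M_x,M_y\rangle_\HS=h(x-y)$ a.e. If $M^\varepsilon$ denotes a mollification in $x$, it follows that $\|M^\varepsilon_x-M_x^{\varepsilon'}\|_\HS$ does not depend on $x$. Since $M^\varepsilon\to M$ in $L^2_{\rm loc}$, the $M^\varepsilon$ converge uniformly.

So $M$ has a continuous version, whose values are $\rho$ times rank-one projections. Line bundles over $\R^d$ are trivial. Hence $v_x$ becomes continuous after multiplication by a measurable phase, which does not change $\mu$. The correlation functions are now continuous, so their invariance holds at every point.

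\emph{Step 2: cycles.} Join $x\ne y$ by an edge if $K(x,y)\ne0$. Nearby points are joined, so this graph is connected. For a closed walk $c=(x_1,\dots,x_m)$ in it, put
\[
\pi(c):=K(x_1,x_2)K(x_2,x_3)\cdots K(x_m,x_1).
\]
Let $\Gamma$ be a connected group of Euclidean motions preserving $\mu$. Then $|K|$, and hence the graph, is $\Gamma$-invariant. We show by induction on $m$ that $\pi(gc)=\pi(c)$ for $g\in\Gamma$.

For $m=2$ this is the invariance of $|K|$. If $c$ repeats a vertex, then $\pi(c)=\pi(c')\pi(c'')$ for two shorter closed walks. If $c$ has a chord $\{x,y\}$, then $\pi(c)|K(x,y)|^2=\pi(c')\pi(c'')$ for two shorter closed walks. In the remaining case, $\det(K(x_i,x_l))$ equals $2(-1)^{m-1}\re\pi(c)$ plus a polynomial in $\rho$ and the $|K(x_i,x_{i+1})|^2$. So $\re\pi(gc)$ and $|\pi(gc)|$ do not depend on $g$. The continuous function $g\mapsto\pi(gc)$ then takes at most two values, and is constant.

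\emph{Step 3: the form \eqref{e:mag}.} For $a,x\in\R^d$, let $\omega(a,x)$ be the product of the ratios $K(x_i+a,x_{i+1}+a)/K(x_i,x_{i+1})$ along a path from $x$ to $0$. By Step 2 it does not depend on the path. The function $\omega$ is continuous and unimodular, and it is characterised by $\omega(a,0)=1$ and
\[
K(x+a,y+a)=\omega(a,x)K(x,y)\overline{\omega(a,y)} .
\]
Composing two translations gives $\omega(a+a',x)\omega(a,a')=\omega(a,a'+x)\omega(a',x)$. By \cite{Bar54}, every continuous unimodular solution of this identity on $\R^d$ has the form
\[
\omega(a,x)=e^{\frac i2x\cdot Ba}\,\vartheta(a)\vartheta(x)/\vartheta(a+x),
\]
with $B$ real antisymmetric and $\vartheta$ continuous and unimodular. Replacing $K$ by $\vartheta(x)K(x,y)\overline{\vartheta(y)}$, we get $K(x+a,y+a)=e^{\frac i2(x-y)\cdot Ba}K(x,y)$. This is \eqref{e:mag} with $k=K(\cdot,0)$.

For a small parallelogram $c=(0,x,x+y,y)$ we have $\pi(c)=e^{ix\cdot By}h(x)h(y)$. If $\mu$ is rotation invariant, Step 2 therefore shows that $B$ commutes with $SO(d)$. For $d\ge3$ this forces $B=0$.

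\emph{Step 4: the bound \eqref{e:metal}.} If $K$ is not a projection, then $S\ge\delta>0$. So let $K$ be a projection and $Be=0$ with $|e|=1$. Write $x=z+te$ with $z\in e^\perp$, and let $k_\tau(z)$ be the Fourier transform of $k$ in $t$. This transform decomposes $K$ into orthogonal projections on $L^2(e^\perp)$, with kernels $e^{\frac i2z\cdot Bz'}k_\tau(z-z')$ for a.e.\ $\tau$. (If $d=1$, read $L^2(e^\perp)=\CC$.)

Let $P',P''$ be two orthogonal projections of this form, given by $k',k''\in L^2(e^\perp)$. Idempotence gives $P''k''=k''$. Self-adjointness and a change of variables give $\overline{(P''k')(z)}=(P'k'')(-z)$, so $\|P''k'\|\le\|k''\|$. Hence
\[
\|k'-k''\|^2\ge\|(1-P'')k'\|^2\ge\|k'\|^2-\|k''\|^2 ,
\]
and likewise with $k',k''$ exchanged. The function $e^{ip\cdot z}k_{\tau-p\cdot e}(z)$ also defines such a projection. With $m(\tau):=\|k_\tau\|^2$, Plancherel's theorem yields
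\[
S(p)=\frac12\|e^{ip\cdot x}k-k\|^2\ge\frac1{4\pi}\Omega(p\cdot e),\qquad\Omega(r):=\int_\R|m(\tau-r)-m(\tau)|\diff\tau .
\]
The function $\Omega$ is subadditive and tends to $2\|m\|_{L^1}>0$ as $|r|\to\infty$. Therefore $\Omega(r)\ge c\min(|r|,1)$.
\end{proof}

\section{Proof of Theorem~\ref{t:3}}

The function $S$ is even, bounded and continuous, and $\D$ is dense in $H^1(\R^d;\R)$. So \eqref{e:test} and \eqref{e:S} imply
\begin{equation}\label{e:pt}
\lambda(\mu)S(p)\le\tfrac\rho2|p|^2,\qquad p\in\R^d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:3}]
\emph{Part} (i). Under either assumption the matrix $B$ in Proposition~\ref{p:str} is singular, so \eqref{e:metal} holds. Letting $p\to0$ along $e$ in \eqref{e:pt} gives $\lambda(\mu)=0$.

The centred statistic $v^\circ:=v^*-\rho\int v\diff x$ extends by continuity to real $v\in L^2(\R^d)$, and $\bar\E(v^\circ)\le\frac\rho2\|\nabla v\|^2$ for $v\in H^1$. The semigroup commutes with translations. So the bounded quadratic form $v\mapsto\|\mathsf T_tv^\circ\|^2$ is given by a nonnegative Fourier multiplier. It follows that $\Var(\mathsf T_tu^*)\ge\|\mathsf T_tv^\circ\|^2$, where $\hat v$ is the restriction of $\hat u$ to
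\[
\{p:|p|\le2/t,\ |p\cdot e|\ge1/t\}.
\]
This set has volume $ct^{-d}$, and $S\ge c/t$ on it. Since $\hat u(0)\ne0$, for large $t$ we have $\|v^\circ\|^2\ge ct^{-d-1}$ and $\bar\E(v^\circ)\le Ct^{-1}\|v^\circ\|^2$. Jensen's inequality for the spectral measure of $v^\circ$ gives
\[
\|\mathsf T_tv^\circ\|^2\ge\|v^\circ\|^2\exp\bigl(-2t\,\bar\E(v^\circ)/\|v^\circ\|^2\bigr)\ge c\,t^{-d-1}.
\]
The bound extends to all $t\ge1$ because $\Var(\mathsf T_tu^*)$ is nonincreasing.

\emph{The upper bound in} (ii). Suppose that $\lambda:=\lambda(\mu)>0$. By \eqref{e:pt} and Proposition~\ref{p:str}, $\mu$ is a Weyl--Heisenberg ensemble; we use the notation of \eqref{e:wh}. Put $\Pi_y:=W(y)\Pi W(y)^*$. By \eqref{e:weyl}, $k_{\Pi_y}(x)=e^{ix\cdot By}k(x)$. Hence
\[
S(By)=\tfrac\nu2\|\Pi_y-\Pi\|_\HS^2=\nu\|(1-\Pi)W(y)\Pi\|_\HS^2 .
\]
In particular $\|\Pi_y-\Pi\|=O(|y|)$ by \eqref{e:pt}. Write $W(ty)=e^{itR(y)}$. Since
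\[
W(ty)g_l-g_l=\Pi_{ty}\bigl(W(ty)\tilde g_l-\tilde g_l\bigr)+(\Pi_{ty}-\Pi)\tilde g_l=O(|t|),
\]
each $g_l$ lies in the domain of every $R(y)$. Taking $p=tBy$ in \eqref{e:pt} and letting $t\to0$ gives
\begin{equation}\label{e:R}
\|(1-\Pi)R(y)\Pi\|_\HS^2\le\frac{L|By|^2}{2\lambda}.
\end{equation}

Differentiating \eqref{e:weyl} gives $\im\langle R(y)g_l,R(y')g_l\rangle=\frac12y\cdot By'$. The number $\langle\Pi R(y)\Pi,\Pi R(y')\Pi\rangle_\HS$ is real, since both operators are self-adjoint. Therefore
\[
\im\bigl\langle(1-\Pi)R(y)\Pi,(1-\Pi)R(y')\Pi\bigr\rangle_\HS=\tfrac L2\,y\cdot By' .
\]
Choose orthonormal $y,y'$ with $By'=b_1y$ and $By=-b_1y'$. By the Cauchy--Schwarz inequality and \eqref{e:R}, $Lb_1/2\le Lb_1^2/(2\lambda)$. Thus
\begin{equation}\label{e:up}
\lambda\le b_1\le(b_1\cdots b_n)^{1/n}=2\pi(\rho/L)^{2/d}\le2\pi\rho^{2/d}.
\end{equation}

\emph{Part} (iii). The Landau Hamiltonian has spectrum $\{b(\frac n2+l):l=0,1,\dots\}$, so $\lambda(\mu)\ge b$ by Theorem~\ref{t:1}(i). Its Fermi projections have the form \eqref{e:mag} with $b_1=\dots=b_n=b$, so $\lambda(\mu)\le b$ by \eqref{e:up}.

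\emph{Equality in} (ii). The Ginibre process is the case $r=1$, $b=2\pi\rho^{1/n}$ of (iii), so it attains the bound. Conversely, equality in \eqref{e:up} forces $L=1$ and $b_1=\dots=b_n=\lambda$. Then $B/\lambda$ is an orthogonal complex structure on $\R^d$. Let $(e_i)$ be the standard basis and $m_i:=\langle g_1,R(e_i)g_1\rangle$. By \eqref{e:R},
\[
\sum_{i=1}^d\|(R(e_i)-m_i)g_1\|^2\le n\lambda .
\]
The harmonic oscillator $\sum_i(R(e_i)-m_i)^2$ has the simple lowest eigenvalue $n\lambda$. So $g_1$ is its Gaussian ground state, and $k(x)=\rho\,e^{-im\cdot x}e^{-\lambda|x|^2/4}$. The factor $e^{-im\cdot x}$ does not affect the correlation functions. Without it, \eqref{e:mag} is the Ginibre kernel in orthonormal coordinates adapted to $B/\lambda$.
\end{proof}

\section{Concluding remarks}

\begin{rem}[Brownian motion \& the variance condition]
By \eqref{e:test}, the conditions of Theorem~\ref{t:2} are necessary for $\lambda(\mu)>0$. We have proved that they are sufficient for a suitable jump dynamics. We have not proved that they are sufficient for the Brownian form $\E$. The simplest undecided case is a single higher Landau level in the plane. It has a gap for every $\alpha$-stable jump kernel, $0<\alpha<2$, by \eqref{e:main}. The levels below it are empty, so Theorem~\ref{t:1} does not apply.
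\end{rem}

\begin{rem}[closed extensions]
The upper bounds on the spectral gap hold for every closed extension of the forms. The lower bounds concern their lower semicontinuous envelopes; for the Brownian form of a Fermi gas, this is the closure on $\cyl$. We make no claim about lower bounds for larger closed extensions.
\end{rem}

\end{document}
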